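\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\xt}{\tilde x}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Randomized Consensus in Nearly Diameter Time\\ by Rare Strong Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast a network can average with the iteration $x(t+1)=W(t)x(t)$, where the matrices $W(t)$ are i.i.d., symmetric, and supported on a given graph. Link weights are nonnegative, may be large, and may depend on randomness common to all links. We show that every connected graph with $N$ nodes and diameter $d$ admits such an iteration with $\eps$-averaging time $O(d\log^9N\,\log(1/\eps))$. For $1/N\le\eps\le1/4$, this is optimal on every graph up to a factor polylogarithmic in $N$. The construction gives an arbitrary graph the structure of a Network of Networks: fast local dynamics, and a coupling that is used rarely but with large gain. Two fixed matrices and one common coin give time $d^2$ up to logarithmic factors, even if links fail independently with constant probability. Two features of the construction cannot be avoided in general. An iteration with bounded second moments is at most five times faster than a fixed matrix, and needs $\Omega(N)$ steps on a complete binary tree. An iteration with independent link weights needs $\Omega(N/\log N)$ steps on a star.
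\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{andomized} consensus is a basic model of distributed averaging. Each node stores one number. In each step, a matrix of link weights is drawn from a fixed distribution, and each node adds to its state the weighted differences with its neighbors. A central design problem is to choose the distribution that averages fastest on a given graph. The usual answers are limited by the bottlenecks of the graph. They take order $N$ steps on a binary tree, or on two cliques joined by a link, although information can cross these graphs almost at once.

Yi, Das, Patterson, Bamieh, and Zhang~\cite{Yi} analyze such bottlenecks in a \emph{Network of Networks} (NoN), whose connecting links have gain $\beta$ and are active with a small probability $p$. For two subgraphs of sizes $N_1$ and $N_2$, their Corollary~V.2 gives the mean square convergence factor, to first order in $p$, as
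\begin{equation}\label{first.eq}
1-2p\beta\mu+p\beta^2\mu^2,\qquad \mu=N/(N_1N_2).
\end{equation}
They assume that $\beta$ is small. However, \eqref{first.eq} is minimized at $\beta=1/\mu$, where it equals $1-p$ whatever the sizes of the subgraphs. This suggests that a rarely used link need not be a bottleneck. There are two obstacles to a general result of this kind. First, two activations in quick succession amplify the error by a power of $N$. Second, a general graph does not split into a few well-connected subgraphs. A binary tree, for example, has bottlenecks at every scale.

We overcome both obstacles. For every connected graph of diameter $d$, we construct two Laplacians on a spanning tree that take the roles of the subgraphs and of the connecting graph. Activating the second by a common coin gives $\eps$-averaging time $O(d^2\log^5N\log(1/\eps))$. Adding a common random gain to the first gives $O(d\log^9N\log(1/\eps))$ (Theorem~\ref{main.thm}). For $1/N\le\eps\le1/4$, this determines the optimal averaging time of i.i.d.\ consensus on every graph up to a polylogarithmic factor. The $d^2$ bound persists, with more logarithms, when links fail independently with constant probability (Theorem~\ref{fail.thm}). We also show that such speeds require, in general, both diverging second moments and correlated links. In particular, mean square analysis cannot detect them.

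\subsubsection*{Related work}
The fastest fixed weight matrix is studied in~\cite{XB}. For Markov chains with uniform equilibrium, vertex expansion limits the best spectral gap~\cite{Roch,OZ}. Random weight matrices are analyzed and optimized through second moments in~\cite{Boyd,KM,PBE}, and mean square and almost sure behavior are compared in~\cite{FZ}. Momentum methods give square-root acceleration with a second variable at each node~\cite{Ol,Even}. Time of the order of the diameter is known for deterministic schedules of nonsymmetric matrices~\cite{Hen}, and for lifted chains with additional states~\cite{JSS}. Neither belongs to the i.i.d.\ single-variable model.

Three lines of work are closest to ours, and we use an idea from each. Narayanan~\cite{Nar} crosses one sparse cut with a gain of order $N$. His algorithm uses a counter to let both sides mix between uses of the cut, and its bound contains the averaging times of the two sides. Olesker-Taylor and Zanetti~\cite{OZ} weight a breadth-first tree by subtree sizes. They obtain relaxation time $O(d^2)$ in continuous time with unbounded rates, or in discrete time with a perturbed equilibrium. Finally, i.i.d.\ step sizes with arcsine-distributed inverses accelerate a fixed quadratic problem to the square root of its condition number~\cite{Kal,AP}. This does apply in our model, but on the binary tree that square root is $\Omega(\sqrt N)$ for every choice of weights, whereas our bound is polylogarithmic. Our proofs also borrow the pattern of smoothing and coarse correction from multigrid methods~\cite{Hack}, and the use of a drift condition to prove a functional inequality from~\cite{BBCG}.

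\subsubsection*{Outline}
Section~\ref{model.sec} defines the model. Section~\ref{tool.sec} proves a lemma on random products with rare large factors. Section~\ref{analysis.sec} gives the construction and its consequences, and Section~\ref{lower.sec} gives the lower bounds. We conclude in Section~\ref{conc.sec}. Link failures are analyzed in the Appendix.

\section{System Model}\label{model.sec}

\subsection{Consensus with Random Weights}
Let $\G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $N\ge2$ nodes and diameter $d$. For a link $e=\{u,v\}$, let $b_e=\mathbf e_u-\mathbf e_v$, where $\mathbf e_u$ is a coordinate vector. A \emph{Laplacian} on $\G$ is a matrix $L=\sum_{e}w_eb_eb_e^T$ with weights $w_e\ge0$. The \emph{strength} of a node is the sum of the weights of its links. We will use the standard fact that $L$ is at most twice the diagonal matrix of strengths in the semidefinite order $\preceq$.

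A \emph{weight matrix} is a matrix $W=I-L$, with $L$ a Laplacian on $\G$. There is no upper bound on the weights, so $W$ may have negative diagonal entries.

\begin{definition}
A \emph{protocol} on $\G$ is an iteration $x(t+1)=W(t)x(t)$ in which $W(0),W(1),\ldots$ are i.i.d.\ weight matrices.
\end{definition}

The weights of different links in the same step may be dependent. Every protocol preserves the average of the states. Let $J=\one\one^T/N$ and $\xt=(I-J)x$. We measure speed as in~\cite{Boyd}, with the error taken relative to the initial disagreement.

\begin{definition}
For $0<\eps\le1/4$, the \emph{averaging time} $T(\eps)$ is the least integer $T$ such that
\[
\Pr\big(\|\xt(t)\|>\eps\|\xt(0)\|\big)\le\eps\quad\text{for all $t\ge T$ and all $x(0)$.}
\]
\end{definition}

Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural. All implied constants are absolute.

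\subsection{Network of Networks}\label{non.sec}
In the model of~\cite{Yi}, the graph consists of $D\ge2$ subgraphs of sizes $N_1,\ldots,N_D$, with block diagonal Laplacian $L_{sub}$. Each subgraph has one connecting node. These nodes are joined by a connected weighted graph with link set $\mathcal E_{con}$ and $D\times D$ Laplacian $\widehat L_{con}$. The protocol is
\begin{equation}\label{non.eq}
W(t)=I-L_{sub}-\beta\sum_{e\in\mathcal E_{con}}\delta_e(t)\,w_eb_eb_e^T ,
\end{equation}
where the Bernoulli variables $\delta_e(t)$ of one step are either all equal or independent. The \emph{generalized Laplacian} is $\widehat M=R^{-1/2}\widehat L_{con}R^{-1/2}$, with $R=\diag(N_1,\ldots,N_D)$. We write its eigenvalues as $0=\lambda_1<\lambda_2\le\cdots\le\lambda_D$.

\section{Products with Rare Large Factors}\label{tool.sec}

Our protocols mix a frequent step $S$, which damps fast modes, with a rare step $Z$. The rare step contracts slow modes but may have a large norm. The next lemma shows that this norm costs only logarithmic factors.

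\begin{lemma}\label{rare.lem}
Consider a Euclidean space of dimension at most $n$, where $n\ge2$, with an orthonormal basis divided into \emph{slow} and \emph{fast} vectors. Let $\Pi$ be the orthogonal projection onto the span of the slow vectors. Let $s_0,\psi\in(0,1]$, $\kappa\ge2$, and $\Lambda\ge1$. Suppose that the random operators $S$ and $Z$ satisfy:
\begin{enumerate}
\item[(i)] $S$ is diagonal in the basis, its slow entries lie in $[-1,1]$, and each fast entry $\sigma$ has $\E|\sigma|^{s_0}\le1-\psi$;
\item[(ii)] $\|Z\|\le\Lambda$, and $\E\|\Pi Z\Pi z\|\le(1-1/\kappa)\|\Pi z\|$ for all $z$.
\end{enumerate}
Define
\begin{equation}\label{par.eq}
\ell=\log\frac{4n\Lambda^2\kappa}{s_0},\qquad s=\frac{s_0}{\ell},\qquad
p=\frac{s_0\psi}{48\kappa\ell^2},\qquad \gamma=\frac{s_0^2\psi}{384\kappa^2\ell^3}.
\end{equation}
In each step, independently, apply a copy of $Z$ with probability $p$ and a copy of $S$ otherwise. Then the state $z(t)$ satisfies
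\begin{equation}\label{mom.eq}
\E\|z(t)\|^s\le41\,e^{-\gamma t}\|z(0)\|^s .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\Pi'=I-\Pi$, $\rho=1-1/\kappa\ge1/2$, and $\|z\|_*=\|\Pi z\|+2\Lambda\|\Pi'z\|\ge\|z\|$. Let $S_j$ be a product of $j$ independent copies of $S$, and let $h_j=\|S_j\Pi'\|$. Summing over the fast entries gives $\E h_j^{s_0}\le ne^{-\psi j}$.

We first bound one cycle, consisting of $Z$ followed by $S_j$. We have
\[
\|S_jZz\|_*\le\|\Pi Z\Pi z\|+\Lambda\|\Pi'z\|+2\Lambda^2h_j\|z\|_* .
\]
The mean of the right side over $Z$ is at most $(\rho+2\Lambda^2h_j)\|z\|_*$. Put $g=s_0/\kappa$, so that $\rho^{s_0}\le1-g$ and $2\Lambda^2n=ge^\ell/2$. Concavity and subadditivity of $u\mapsto u^{s_0}$ give
\[
\E\|S_jZz\|_*^{s_0}\le\Big(1-g+\frac g2e^{\ell-\psi j}\Big)\|z\|_*^{s_0}.
\]
Let $\zeta=g/(2\ell)<1/10$. By Jensen's inequality with exponent $1/\ell$,
\begin{equation}\label{cycle.eq}
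\E\|S_jZz\|_*^s\le m_j\|z\|_*^s,\qquad
m_j=\begin{cases}e^{-\zeta},&j\ge\ell/\psi,\\ e,&j<\ell/\psi.\end{cases}
\end{equation}
In the same way, $\E\|S_jz\|_*^s\le(1+2\Lambda n)^{1/\ell}\|z\|^s\le e\|z\|^s$.

Next, let $\Pr(Y=j)=p(1-p)^j$ for $j\ge0$. Since $\gamma=p\zeta/4$, we have
$\E e^{\gamma(Y+1)}\le p/(p-\gamma)\le e^{\zeta/2}$. There are at most $2\ell/\psi$ values $j<\ell/\psi$, and each contributes at most $3p$ to $\E[m_Ye^{\gamma(Y+1)}]$. As $p=\zeta\psi/(24\ell)$,
\begin{equation}\label{super.eq}
\E\big[m_Ye^{\gamma(Y+1)}\big]\le e^{-\zeta/2}+\zeta/4\le1 .
\end{equation}

Let $t_1<t_2<\cdots$ be the steps at which $Z$ is used. The variables $t_1$ and $Y_i=t_{i+1}-t_i-1$ are independent copies of $Y$. Let $\nu\le t+1$ be the first index with $t_\nu\ge t$. Condition on all the $t_i$ and apply \eqref{cycle.eq} to each cycle. The initial run of $S$ contributes at most $e$. If $\nu>1$, the last cycle, which may be cut short, contributes at most $e\le e^2m_{Y_{\nu-1}}$. Hence
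\[
\E\|z(t)\|^s\le e^3\,\|z(0)\|^s\;\E\prod_{i<\nu}m_{Y_i}.
\]
By \eqref{super.eq}, $e^{\gamma t_k}\prod_{i<k}m_{Y_i}$ is a supermartingale in $k$, with initial mean at most $2$. Stopping it at $\nu$ bounds the last expectation by $2e^{-\gamma t}$. Finally, $2e^3<41$.
\end{IEEEproof}

When $z=\xt$, Markov's inequality turns \eqref{mom.eq} into
\begin{equation}\label{time.eq}
T(\eps)=O\big(\gamma^{-1}\log(1/\eps)\big).
\end{equation}
By the Borel--Cantelli lemma, $\xt(t)$ also tends to zero exponentially, almost surely.

\section{Analysis}\label{analysis.sec}

\subsection{Local and Coupling Laplacians for an Arbitrary Graph}
We need two Laplacians $L$ and $B$ such that $B$ is well conditioned on the slow modes of $L$. To have a large spectral gap, $B$ must put large weights on the bottlenecks. We therefore design $L$ so that its slow modes have little energy on these links.

Fix a root $o$ and a breadth-first spanning tree. Let $k_v\le d$ be the depth of $v$, and let $n_v$ be the number of nodes in the subtree rooted at $v$. We index each tree link by its lower endpoint $v\neq o$. In a formula for the link $v$, the letter $u$ denotes the parent of $v$. Set
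\begin{equation}\label{const.eq}
H=d+1,\qquad \theta=\frac1{32H^2},\qquad \kappa=4\log(HN),
\end{equation}
so that $5<\kappa\le8\log N$. Define a potential and a flow by
\[
f_v=n_v(H-k_v)\in[1,HN],\qquad F_v=\frac{n_v(H+k_v)}{8H}\in\Big[\frac{n_v}8,\frac{n_v}4\Big].
\]
Along each link, $f_u-f_v=n_u+(n_u-n_v)(H-k_v)\ge n_u$.

\begin{definition}\label{LB.def}
The \emph{local Laplacian} $L$ gives the tree link $v$ the weight $w_v=F_v/(f_u-f_v)$. The \emph{coupling Laplacian} $B$ gives it the weight $w_v(f_u+f_v)$. All other links have weight zero.
\end{definition}

\begin{theorem}\label{split.thm}
For every connected graph, these Laplacians satisfy:
\begin{enumerate}
\item[(a)] $\|L\|\le1$ and $\|B\|\le2HN$;
\item[(b)] $y^TBy\ge\|y\|^2/\kappa$ for all $y\perp\one$;
\item[(c)] $y^TBy\le\|y\|^2/2$ for all $y$ in the span of the eigenvectors of $L$ with eigenvalues at most $\theta$.
\end{enumerate}
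\end{theorem}

\begin{IEEEproof}
(a) We have $w_v\le n_v/(4n_u)$. Thus the link from a node to its parent has weight at most $1/4$, and the links to its children have total weight at most $1/4$. All strengths are therefore at most $1/2$ in $L$, and at most $HN$ in $B$.

(b) Let $\omega_v=\log(f_u/f_v)$. The inequality $\log a\ge2(a-1)/(a+1)$ for $a\ge1$ gives
\begin{equation}\label{omega.eq}
\frac{f_u-f_v}{f_u+f_v}\le\frac{\omega_v}2 .
\end{equation}
So the link $v$ has weight at least $n_v/(4\omega_v)$ in $B$. Let $P(z)$ be the set of nodes on the tree path from $o$ to $z$. The numbers $\omega_v$ along this path sum to at most $\log(HN)=\kappa/4$. By the Cauchy--Schwarz inequality,
\[
\max_{i\in P(z)}(y_i-y_o)^2\le\frac\kappa4\sum_{v\in P(z)\setminus\{o\}}\frac{(y_u-y_v)^2}{\omega_v}.
\]
The link $v$ lies on $n_v$ of these paths. Summing over $z$, we obtain, for every $y$,
\begin{equation}\label{hardy.eq}
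\sum_z\max_{i\in P(z)}(y_i-y_o)^2\le\kappa\,y^TBy .
\end{equation}
If $y\perp\one$, the left side is at least $\|y-y_o\one\|^2\ge\|y\|^2$.

(c) The entry $(Lf)_v$ is the sum of $F_c$ over the children $c$ of $v$, minus $F_v$ if $v\ne o$. Hence $f$ satisfies the drift condition
\begin{equation}\label{drift.eq}
(Lf)_v\ge\frac{(n_v-1)(H+k_v+1)-n_v(H+k_v)}{8H}\ge\frac{n_v}{8H}-\frac14\ge4\theta f_v-\frac14 .
\end{equation}
Let $V=\diag(f)$. A comparison of entries gives the identity
\begin{equation}\label{lyap.eq}
VL+LV=B+\diag(Lf).
\end{equation}
Let $\Pi_0$ project onto the subspace in (c), and let $Q=\Pi_0V\Pi_0$. This subspace is invariant under $L$. For a unit vector $y$ in it, \eqref{drift.eq} and \eqref{lyap.eq} give
\[
y^TBy+4\theta\,y^TQy-\tfrac14\le2(Qy)^TLy\le2\theta\|Q\| .
\]
Taking $y$ to be a top eigenvector of $Q$ shows that $2\theta\|Q\|\le1/4$. For general $y$, the same inequality then gives $y^TBy\le1/2$.
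\end{IEEEproof}

Although $\|B\|$ can be of order $N$ or larger, $B$ has condition number $O(\log N)$ on the slow modes of $L$ orthogonal to $\one$. Its compression to these modes takes the place of the generalized Laplacian of an NoN. No gap in the spectrum of $L$ at $\theta$ is needed.

\subsection{Random Gains for the Local Steps}
The step $I-L$ damps the fast modes at rate $\theta$. A random gain improves this to nearly $\sqrt\theta$. Lemma~\ref{rare.lem} requires a bound on a moment, rather than the asymptotic rate in~\cite{Kal,AP}. We obtain one by moving the tail exponent of the gain slightly above the arcsine value $1/2$.

\begin{lemma}\label{gain.lem}
Let $\eta=1/(4+\log(1/\theta))$ and $a=1/2+\eta$. Let $\alpha$ have density $\alpha^{-a-1}/8$ on $(1,2/\theta]$, with its remaining mass at $1$. Then $|1-\alpha\lambda|\le1$ for $0\le\lambda\le\theta$. Moreover, for $s_0=c_0\eta$, where $c_0\in(0,1]$ is an absolute constant,
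\[
\E|1-\alpha\lambda|^{s_0}\le1-\eta s_0\sqrt\theta/24\qquad\text{for }\theta\le\lambda\le1 .
\]
\end{lemma}

\begin{IEEEproof}
The density has mass at most $1/4$, so the atom has mass $m\ge3/4$. The first claim holds because $\alpha\le2/\theta$.

Integration by parts and Euler's integral $\mathrm{p.v.}\int_0^\infty u^{-a}(u-1)^{-1}du=\pi\cot\pi a$ give
\[
\int_0^\infty\log|1-u|\,u^{-a-1}du=\frac\pi a\cot\pi a=-\frac\pi a\tan\pi\eta\le-2\eta .
\]
Define the finite constant
\[
c_1=\int_0^\infty\log^2|1-u|\,(1+u)^{1/4}\big(u^{-3/2}+u^{-7/4}\big)du ,
\]
and let $c_0=1/(1+c_1)$. Apply $e^y\le1+y+\frac12y^2\max(1,e^y)$ with $y=s_0\log|1-u|$. Since $s_0\le1/4$ and $1/2\le a\le3/4$,
\begin{equation}\label{int.eq}
\int_0^\infty\big(|1-u|^{s_0}-1\big)u^{-a-1}du\le-2\eta s_0+\tfrac12c_1s_0^2\le-\eta s_0 .
\end{equation}

Fix $\lambda\in[\theta,1]$ and let $\phi(u)=|1-u\lambda|^{s_0}-1$. Then $\phi\ge0$ on $[2/\theta,\infty)$. On $[0,1]$, concavity gives $\phi(u)\ge u\phi(1)$. As $\phi(1)\le0$,
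\[
\frac18\int_0^1\phi(u)u^{-a-1}du\ge\frac{\phi(1)}{8(1-a)}\ge m\,\phi(1).
\]
It follows from \eqref{int.eq} that
\[
\E\phi(\alpha)\le\frac18\int_0^\infty\phi(u)u^{-a-1}du\le-\frac{\lambda^a\eta s_0}8 .
\]
Finally, $\lambda^a\ge\theta^{1/2+\eta}\ge\sqrt\theta/e$.
\end{IEEEproof}

\subsection{The Averaging Time}

\begin{theorem}\label{main.thm}
Let $\G$ be a connected graph with $N\ge2$ nodes and diameter $d$. Let $L$ and $B$ be as in Definition~\ref{LB.def}, and let $\delta(t)$ be i.i.d.\ Bernoulli variables with mean $p$. In each case below there is a choice of $p$, depending only on $N$ and $d$, for which the bound holds for all $0<\eps\le1/4$.
\begin{enumerate}
\item[(a)] The protocol $W(t)=I-L-\delta(t)B$ has
\[
T(\eps)=O\big(d^2\log^5N\,\log(1/\eps)\big).
\]
\item[(b)] Let $W(t)=I-L-B$ when $\delta(t)=1$, and $W(t)=I-\alpha(t)L$ otherwise, with independent gains $\alpha(t)$ as in Lemma~\ref{gain.lem}. This protocol has
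\[
T(\eps)=O\big(d\log^9N\,\log(1/\eps)\big).
\]
\end{enumerate}
Both protocols converge to the initial average almost surely, and all their weights are $O(dN)$.
\end{theorem}

\begin{IEEEproof}
We apply Lemma~\ref{rare.lem} on $\one^\perp$, with $n=N$ and an eigenbasis of $L$. An eigenvector is slow if its eigenvalue is at most $\theta$. Let $Z=I-L-B$. By Theorem~\ref{split.thm}, $\|Z\|\le2HN$ and
\[
0\preceq(\tfrac12-\theta)\Pi\preceq\Pi Z\Pi\preceq(1-1/\kappa)\Pi .
\]
So condition (ii) holds with the $\kappa$ of \eqref{const.eq}.

In case (a), condition (i) holds with $s_0=1$ and $\psi=\theta$. In case (b), it holds with $s_0=c_0\eta$ and $\psi=\eta s_0\sqrt\theta/24$, where $1/\eta=O(\log N)$. In both cases, $\kappa$ and $\ell$ are $O(\log N)$. By \eqref{par.eq}, $1/\gamma$ is $O(d^2\log^5N)$ in case (a) and $O(d\,\eta^{-4}\log^5N)$ in case (b). The time bounds follow from \eqref{time.eq}. The weights of $\alpha L$ are at most $16H^2$, and those of $L+B$ are at most $HN$.
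\end{IEEEproof}

Part (a) has the form of \eqref{non.eq} with joint activation. The weights depend only on depths, subtree sizes, and $d$. They are computed once, and afterwards each node updates a single number. At fixed accuracy, the averaging time is polylogarithmic on every graph of polylogarithmic diameter, however poor its expansion.

The large gains do not require exact arithmetic. Suppose that each step adds an error of norm at most $\Delta\|\xt(0)\|$, independent of later weight matrices. By \eqref{mom.eq} and subadditivity of the $s$th power, these errors add $O(\Delta^s/\gamma)\|\xt(0)\|^s$ to the bound on $\E\|\xt(t)\|^s$. Since $1/s=O(\log^2N)$, the bounds on the disagreement persist with $\log(1/\Delta)=O(\log^2N\log(N/\eps))$.

\subsection{Unreliable Links}
Suppose now that each link works with probability $q$, independently across links and steps, and independently of the coin $\delta(t)$. A failed link has weight zero at both ends. Let $L_\xi(t)$ and $B_\xi(t)$ be the restrictions of $L$ and $B$ to the links that work in step $t$.

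\begin{theorem}\label{fail.thm}
Let $\G$ be connected and let $0<q\le1$. Set $\alpha_0=1/(16\kappa^2)$ and $\beta_0=1/(512\kappa)$, with $\kappa$ from \eqref{const.eq}. Let $W(t)=I-\beta_0B_\xi(t)$ when $\delta(t)=1$, and $W(t)=I-\alpha_0L_\xi(t)$ otherwise. For a suitable $p$, depending only on $N$, $d$, and $q$, this protocol converges almost surely and has
\[
T(\eps)=O\big(q^{-3}d^2\log^{10}(N/q)\,\log(1/\eps)\big).
\]
\end{theorem}

The local steps no longer commute, and failures continually feed the fast modes. In the Appendix, we prove the theorem by extending Theorem~\ref{split.thm}(c) to the recursion for second moments.

\subsection{Analytical Examples}
We return to the NoN of Section~\ref{non.sec}. Here $L_{sub}$ and the connecting graph are given, and we choose only the gain and the activation probability.

\begin{corollary}\label{non.cor}
Suppose that each block of $I-L_{sub}$ has a simple eigenvalue $1$, and that its other eigenvalues have modulus at most $1-\theta_{sub}$, where $0<\theta_{sub}\le1$. Let $\beta=1/\lambda_D$. Put $\chi=\lambda_D/\lambda_2$ for joint activation, and $\chi=|\mathcal E_{con}|\lambda_D/\lambda_2$ for independent activation. For a suitable activation probability, the protocol \eqref{non.eq} has
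\[
T(\eps)=O\big(\theta_{sub}^{-1}\chi^2\log^3(\chi N)\,\log(1/\eps)\big).
\]
\end{corollary}

\begin{IEEEproof}
Let the slow space consist of the vectors in $\one^\perp$ that are constant on each subgraph. Then $S=I-L_{sub}$ satisfies condition (i) of Lemma~\ref{rare.lem} with $s_0=1$ and $\psi=\theta_{sub}$. Let $Z$ be the matrix \eqref{non.eq}, conditioned on at least one connecting link being active. Since $\|\widehat L_{con}\|\le N\lambda_D$, we have $\|Z\|\le N+1$.

In the basis of normalized subgraph indicators, the compression of $Z$ is $I-\beta\widehat M_\delta$, where $\widehat M_\delta$ is the generalized Laplacian of the active links. This matrix lies between $0$ and $I$. Each link is active with conditional probability $1$ in the joint case, and at least $1/|\mathcal E_{con}|$ in the independent case. So, for slow $y$,
\[
\E\|\Pi Zy\|^2\le\E\,y^TZy\le(1-1/\chi)\|y\|^2 ,
\]
and condition (ii) holds with $\kappa=2\chi$. Choose the activation probability so that some link is active with the probability $p$ of \eqref{par.eq}.
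\end{IEEEproof}

For $D=2$, we have $\chi=1$, and for a link of unit weight $\beta$ is the minimizer of \eqref{first.eq}. Two equal subgraphs with $\theta_{sub}=\Omega(1)$, joined by one rarely active link, thus average in time $O(\log^3N\log(1/\eps))$. If the link is always active, they need $\Omega(N)$ steps for every gain, by Theorem~\ref{ms.thm} below.

\section{Analysis of Lower Bounds}\label{lower.sec}

\subsection{The Diameter Bound}

\begin{proposition}\label{diam.prop}
Every protocol has $T(\eps)\ge d\log(1/\eps)/(2\log N)$ for $1/N\le\eps\le1/4$.
\end{proposition}

\begin{IEEEproof}
Assume that $T=T(\eps)$ is finite. Let $u$ and $v$ be at distance $d$, let $x(0)=\mathbf e_u$, and let $k=\lceil\log N/\log(1/\eps)\rceil$. With probability at least $(1-\eps)^k>0$, each of $k$ consecutive blocks of $T$ steps reduces the error by the factor $\eps$. Then $\|\xt(kT)\|<1/N$, so $x_v(kT)\neq0$. This requires $kT\ge d$.
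\end{IEEEproof}

In this range of $\eps$, Theorem~\ref{main.thm}(b) is therefore optimal on every graph within a factor $O(\log^{10}N)$.

\subsection{Mean Square Stable Protocols}
The next result extends the lower bound of~\cite{Boyd} for convex gossip updates to all protocols with bounded second moments.

\begin{theorem}\label{ms.thm}
Suppose that $\sup_t\E\|x(t)\|^2<\infty$ for every $x(0)$. Then the fixed matrix $\overline W=\E W(0)$ has averaging time at most $5T(\eps)$. If, in addition, removing one link splits $\G$ into parts of sizes $N_1$ and $N_2$, then $T(\eps)\ge N_1N_2/(4N)$.
\end{theorem}

\begin{IEEEproof}
The operator $\A(X)=\E[W(0)XW(0)]$ is self-adjoint for the trace inner product. Its powers are bounded by hypothesis, so $\|\A\|\le1$. Let $\rho=\|\overline W-J\|$, and start from a unit eigenvector $y\perp\one$ of $\overline W$ with eigenvalue $\pm\rho$. Then
\[
|\E\,y^Tx(t)|=\rho^t,\qquad \E(y^Tx(t))^2=\langle yy^T,\A^t(yy^T)\rangle\le1 .
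\]
In particular, $\rho\le1$. Assume that $T=T(\eps)$ is finite. Since $|y^Tx(T)|>\eps$ has probability at most $\eps$, the Cauchy--Schwarz inequality gives $\rho^T\le\eps+\sqrt\eps\le\eps^{1/5}$. This proves the first claim.

Since $\|\overline W\|\le1$, the cut link has mean weight at most $1$. Testing $\overline W$ on the centered indicator of one part gives $\rho\ge1-N/(N_1N_2)$. The second claim follows from $1-T(1-\rho)\le\rho^T\le3/4$.
\end{IEEEproof}

On a large complete binary tree, the protocols of Theorem~\ref{main.thm} must therefore have $\|\A\|>1$. Their second moments grow exponentially from some initial state, while their sample paths converge in polylogarithmic time with high probability.

\subsection{Protocols with Independent Links}
Common randomness cannot be removed from Theorem~\ref{main.thm}, even at diameter two.

\begin{theorem}\label{star.thm}
On the star with $N$ nodes, every protocol whose nonnegative link weights are mutually independent has $T(1/4)=\Omega(N/\log N)$. No moment assumption is needed.
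\end{theorem}

\begin{IEEEproof}
Label the center $0$ and the leaves $1,\ldots,n$. Let $w_i$ be the weight of link $i$ in one step, and let $m=\sum_i\E\min(w_i,1)$. We may assume that $n$ is large. Let $t=\lfloor cn/\log n\rfloor$ for a small absolute constant $c>0$. We show that $T(1/4)>t$.

Suppose first that $m\ge18+2\log(2n)$. By independence and the bound $e^{-u}\le1-u/2$ on $[0,1]$,
\[
\Pr\Big(\sum_iw_i<9\Big)\le e^{9-m/2}\le\frac1{2n}.
\]
So, with probability at least $1/2$, all of the first $t$ steps have $\sum_iw_i\ge9$. One step maps the differences $g_i=x_0-x_i$ to $-(G+w_ig_i-g_i)$, where $G=\sum_jw_jg_j$. If all $g_i$ lie in $[a,3a]$ for some $a>0$, then $G\ge9a$, and the negatives of the new differences lie in $[2G/3,2G]$. Up to a common sign, the condition is thus reproduced with $a$ at least six times larger. Starting from $x(0)=\mathbf e_0$, we obtain $\|\xt(t)\|\ge6^t/\sqrt2$ with probability at least $1/2$.

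Suppose next that $m<18+2\log(2n)$. Let $P=W(t-1)\cdots W(0)-J$ and $a_i=\prod_{j<t}(1-w_i(j))$. If $\sum_{j<t}\min(w_i(j),1)\le1/2$, then $a_i\ge1/2$. By Markov's inequality, the expected number of leaves with $a_i<1/2$ is at most $2tm$.

Let $\mathcal I$ be the set of leaves with $a_i\ge1/2$ and $\|P\mathbf e_i\|\le1/4$. Consider the initial states $y$, supported on $\mathcal I$, that have zero sum and keep the center at zero at times $0,\ldots,t-1$. They form a subspace of dimension at least $|\mathcal I|-t-1$. On it, $(Py)_i=a_iy_i$ at each leaf, so $\|Py\|\ge\|y\|/2$. Hence
\[
\frac{|\mathcal I|-t-1}4\le\sum_{i\in\mathcal I}\|P\mathbf e_i\|^2\le\frac{|\mathcal I|}{16},
\]
and $|\mathcal I|\le4(t+1)/3$. For small $c$, it follows that
\[
\sum_{i=1}^n\Pr\big(\|P\mathbf e_i\|\le1/4\big)\le2tm+4(t+1)/3<3n/4 .
\]
Thus, from some initial state $\mathbf e_i$, the error at time $t$ exceeds $1/4$ with probability greater than $1/4$.
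\end{IEEEproof}

\section{Conclusion}\label{conc.sec}
When links may share randomness and use large gains, the optimal averaging time of i.i.d.\ symmetric consensus at fixed accuracy is the diameter of the graph, up to polylogarithmic factors. The familiar bottleneck bounds return as soon as second moments are required to stay bounded. Our bounds are asymptotic, and we have not optimized their constants or logarithmic exponents. Two questions remain open. The first is whether the factor $d^2$ is necessary under link failures. The second is whether independent links can achieve time polynomial in $d$ and $\log N$ on all graphs of bounded degree.

\section{Appendix}

\subsection{Second Moments under Link Failures}
We use the notation of Theorem~\ref{fail.thm} and the second moment recursion of~\cite{PBE,Yi}. Put
\[
r=\alpha_0q,\qquad A=I-rL,\qquad \tau=\lceil\kappa/(r\theta)\rceil,\qquad K=r\tau .
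\]
Let $\mathcal H$ be the space of symmetric matrices $X$ with $X\one=0$, with the Frobenius norm. A local step acts on second moments by
\begin{align*}
\A(X)&=\E\big[(I-\alpha_0L_\xi)X(I-\alpha_0L_\xi)\big]=AXA+\mathcal N(X),\\
\mathcal N(X)&=\sigma\sum_{v\ne o}w_v^2\,(b_v^TXb_v)\,b_vb_v^T,\qquad \sigma=\alpha_0^2q(1-q)\le\alpha_0r .
\end{align*}
Since $0\preceq I-\alpha_0L_\xi\preceq I$, the operator $\A$ is self-adjoint on $\mathcal H$ with spectrum in $[0,1]$. We call $X\in\mathcal H$ \emph{slow} if it lies in the span of the eigenmatrices with eigenvalues at least $1-1/\tau$.

Let $U=V+KI$, with diagonal entries $U_v=f_v+K$. Let $C=B+2KL$, which is the Laplacian with weights $c_v=w_v(U_u+U_v)$. By \eqref{lyap.eq},
\begin{equation}\label{lyap2.eq}
UL+LU=C+\diag(Lf).
\end{equation}
By \eqref{drift.eq}, $(Lf)_v\ge-1/4$ for all $v$. At the root, $(Lf)_o\ge(N-1)/8\ge N/16$. The diagonal of \eqref{lyap2.eq} shows that the strength of $v$ in $C$ is at most $U_v+1/4$. Hence $C\preceq3U$.

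\begin{lemma}\label{noise.lem}
For $0\le t<\tau$ and $v\neq o$, let $g_{t,v}=w_v\sqrt{\sigma/c_v}\;C^{1/2}A^tb_v$. Then
\[
\|C^{1/2}A^\tau\|^2\le2,\qquad \sum_t\|g_{t,v}\|^2\le\alpha_0\ \text{ for each }v,\qquad \sum_{t,v}g_{t,v}g_{t,v}^T\preceq I .
\]
\end{lemma}

\begin{IEEEproof}
Split a vector $x$ into $x_s+x_f$ according to whether the eigenvalues of $L$ are at most $\theta$. We have $\|B\|e^{-2\theta K}\le1/2$, so Theorem~\ref{split.thm} gives
\[
\|B^{1/2}A^\tau x\|\le(\|x_s\|+\|x_f\|)/\sqrt2\le\|x\| .
\]
Also, $2KA^\tau LA^\tau\preceq I$, because $2K\lambda e^{-2K\lambda}\le1$. This proves the first bound.

The strengths in $L$ are at most $1/2$, so the Cauchy--Schwarz inequality at each node gives $LUL\preceq C/2$. By \eqref{lyap2.eq},
\[
U-AUA\succeq\frac r2C-\frac r4I .
\]
Evaluate this form at $A^tb_v$ and sum over $t<\tau$. The result is
\[
\frac r2\sum_t\|C^{1/2}A^tb_v\|^2\le U_u+U_v+\frac K2\le\frac54(U_u+U_v).
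\]
Thus $\sum_t\|g_{t,v}\|^2\le\frac52\alpha_0w_v\le\alpha_0$, which is the second bound.

For the third bound, write $y=U^{-1}x$ and define
\[
\Phi(x)=x^TU^{-1}x,\qquad \mathcal D(x)=\sum_{v\ne o}\frac{w_v^2}{c_v}(x_u-x_v)^2,\qquad \Gamma(x)=y^TCy+\frac N{16}y_o^2 .
\]
We have $x_u-x_v=U_v(y_u-y_v)+(f_u-f_v)y_u$. Using \eqref{omega.eq}, then $F_v\le n_v/4$, and then \eqref{hardy.eq}, we obtain
\begin{align*}
\mathcal D(x)&\le y^TCy+\sum_{v\ne o}F_v\omega_vy_u^2
\le y^TCy+\frac\kappa{16}\sum_z\max_{i\in P(z)}y_i^2\\
&\le y^TCy+\frac\kappa8\big(Ny_o^2+\kappa\,y^TBy\big)\le\kappa^2\,\Gamma(x).
\end{align*}
Next, $Lx=\sum_vh_v\sqrt{c_v}\,b_v$ with coefficients satisfying $\sum_vh_v^2=\mathcal D(x)$. Since $C\preceq3U$, this gives $\Phi(Lx)\le3\mathcal D(x)$. We also have $\|y\|^2\le\Phi(x)/K$ and $3r\kappa^2\le1/2$. By \eqref{lyap2.eq},
\begin{align*}
\Phi(Ax)&=\Phi(x)-r\,y^T\big(C+\diag(Lf)\big)y+r^2\Phi(Lx)\\
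&\le\Big(1+\frac1{4\tau}\Big)\Phi(x)-\frac r2\Gamma(x).
\end{align*}
Iterate this from $x=C^{1/2}z$, for which $\Phi(x)\le3\|z\|^2$. We get
\[
\frac r2\sum_{t<\tau}\Gamma(A^tx)\le e^{1/4}\Phi(x)\le4\|z\|^2 .
\]
Therefore
\[
\sum_{t,v}(g_{t,v}^Tz)^2=\sigma\sum_{t<\tau}\mathcal D(A^tx)\le8\alpha_0\kappa^2\|z\|^2\le\|z\|^2 ,
\]
as required.
\end{IEEEproof}

\begin{lemma}\label{tensor.lem}
Every slow $X$ satisfies $\tr(XBXB)\le256\|X\|_F^2$.
\end{lemma}

\begin{IEEEproof}
We may assume that the slow space is nonzero. Let $m$ be the maximum of $\|C^{1/2}XC^{1/2}\|_F$ over slow $X$ of unit norm, and let $X$ attain it. Since $B\preceq C$, it suffices to show that $m\le16$.

For $0\le t<\tau$, let $X_t=\A^{-t-1}(X)$, with the inverse taken on the slow space. These matrices are slow. They satisfy $\|X_t\|_F\le(1-1/\tau)^{-\tau}\le4$, and consecutive ones differ by at most $4/\tau$ in norm. Iterating $\A(Y)=AYA+\mathcal N(Y)$ gives
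\[
X=A^\tau X_{\tau-1}A^\tau+\sum_{t<\tau}A^t\mathcal N(X_t)A^t .
\]
With $a_v(Y)=c_vb_v^TYb_v$, this becomes
\begin{equation}\label{duh.eq}
C^{1/2}XC^{1/2}=C^{1/2}A^\tau X_{\tau-1}A^\tau C^{1/2}+\sum_{t,v}a_v(X_t)\,g_{t,v}g_{t,v}^T .
\end{equation}
By Lemma~\ref{noise.lem}, the first term has Frobenius norm at most $8$.

For slow $Y$,
\[
\sum_va_v(Y)^2\le\sum_{v,v'}c_vc_{v'}(b_v^TYb_{v'})^2=\|C^{1/2}YC^{1/2}\|_F^2\le m^2\|Y\|_F^2 .
\]
Let $a_v^*=\max_t|a_v(X_t)|$. This is at most $|a_v(X_0)|+\sum_{t<\tau-1}|a_v(X_{t+1}-X_t)|$, so the vector $a^*$ has norm at most $8m$. For any matrix $Y$ with $\|Y\|_F=1$, Lemma~\ref{noise.lem} now gives
\[
\Big|\sum_{t,v}a_v(X_t)\,g_{t,v}^TYg_{t,v}\Big|
\le\Big(\sum_{t,v}(a_v^*)^2\|g_{t,v}\|^2\Big)^{1/2}\Big(\sum_{t,v}\|Yg_{t,v}\|^2\Big)^{1/2}
\le8m\sqrt{\alpha_0}.
\]
Since $\alpha_0<1/400$, the second term of \eqref{duh.eq} has Frobenius norm at most $m/2$. Thus $m\le8+m/2$.
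\end{IEEEproof}

\subsection{Proof of Theorem~\ref{fail.thm}}

\begin{IEEEproof}
A coupling step acts on $\mathcal H$ by the self-adjoint operator $\Z(X)=\E[(I-\beta_0B_\xi)X(I-\beta_0B_\xi)]$, whose norm is at most $(2HN)^2$. For slow $X$ of unit norm,
\[
\langle X,\Z(X)\rangle=1-2\beta_0q\tr(XBX)+\beta_0^2\,\E\tr(XB_\xi XB_\xi).
\]
By Theorem~\ref{split.thm}(b) and Lemma~\ref{tensor.lem},
\[
1/\kappa\le\tr(XBX)\le\kappa\tr(XBXB)\le256\kappa .
\]
Since $0\preceq B_\xi\preceq B$ and $\E B_\xi=qB$, we also have $0\le\E\tr(XB_\xi XB_\xi)\le256q$. With $\beta_0=1/(512\kappa)$, these bounds give
\[
0\le\langle X,\Z(X)\rangle\le1-\frac q{512\kappa^2}.
\]

Let $\Sigma(t)$ be the conditional expectation of $\xt(t)\xt(t)^T$ given the coins $\delta(\cdot)$. In each step, $\Sigma$ is mapped by $\Z$ with probability $p$ and by $\A$ otherwise. Apply Lemma~\ref{rare.lem} on $\mathcal H$ with $n=N^2$, $s_0=1$, $\psi=1/\tau$, $\Lambda=(2HN)^2$, and with $512\kappa^2/q$ in place of $\kappa$. Here $\tau=O(d^2\kappa^3/q)$ and $\ell=O(\log(N/q))$, so
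\[
1/\gamma=O\big(q^{-3}d^2\log^{10}(N/q)\big).
\]
Jensen's inequality and \eqref{mom.eq} give
\[
\E\|\xt(t)\|^{2s}\le\E(\tr\Sigma(t))^s\le N^{s/2}\,\E\|\Sigma(t)\|_F^s\le41N^{s/2}e^{-\gamma t}\|\xt(0)\|^{2s}.
\]
Since $s=1/\ell$, we have $2s\le1$ and $N^{s/2}\le e$. Markov's inequality gives the bound on $T(\eps)$, and the Borel--Cantelli lemma gives almost sure convergence.
\end{IEEEproof}

\end{document}
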